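# A priori bounds on interior-point condition numbers in terms of the number of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear or semidefinite program of order $n$ with $m\ge2$ orthonormal equality constraints. Jarre bounded the condition number of the normal equations by $n^2/(\sigma\epsilon)^2$ at all points of the wide neighborhood with parameter $\sigma$ at which the angle between the primal variable and the dual slack has cosine at least $\epsilon$. We sharpen this bound under the same hypotheses and find the exact worst case for $m<n$. We then show that weights fixed in advance remove the dependence on $n$, under the same angle condition. For linear programs, a reformulation with at most $2n$ variables gives $4m^2/(\sigma\epsilon)^2$, and the order $m^2$ is optimal for fixed weights. For semidefinite programs, the Newton systems of a matrix-weighted dual barrier satisfy the bound $m^2/(\sigma\epsilon)^2$ in the corresponding weighted neighborhood. Given a well-centered dual feasible starting point, a bound of order $m^2/\epsilon^2$ is compatible with the usual short-step iteration count.

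**Key words:** Condition number, interior-point method, weighted barrier, leverage score.

## 1 Introduction

Jarre [8] proposed to stop an interior-point method when the residuals and the cosine of the angle between the primal variable and the dual slack are at most $\epsilon$. He assumed orthonormal constraints and iterates in the wide neighborhood with parameter $\sigma$, and proved that the normal equations have condition number at most

$$\frac{n^2}{\sigma^2\epsilon^2}\tag{1}$$

as long as the cosine is at least $\epsilon$. This covers linear programs and, with the NT direction, semidefinite programs. The bound is asymptotically sharp. However, it grows with $n$ although the linear systems have order $m$.

This paper keeps the orthonormal constraints and the angle condition, and improves (1) in three ways.

1. Under the hypotheses of [8], $n$ can be replaced by $n\theta$, where $\theta\le1$ measures the coherence of the constraints. The exact worst case is determined for $2\le m<n$ (Theorems 1 and 3).
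2. The bound extends to all Monteiro–Zhang directions, each in its own wide neighborhood (Theorem 4).
3. With fixed weights, $n$ can be replaced by a multiple of $m$. This is the main result. For linear programs it takes one more preprocessing step (Theorem 2). For semidefinite programs the NT system is replaced by the Newton system of a weighted dual barrier (Theorem 5 and Corollary 3).

The third item gains a factor of order $(n/m)^2$ when $m<n$. The order $\epsilon^{-2}$ remains, as it must by the examples below.

The closest earlier work is [8]. Other approaches control the conditioning by regularization and preconditioning [5, 7] or by iterative refinement [1]. Weights related to leverage scores are used in [9], and for semidefinite programs in [12], to obtain faster methods. Those weights change with the iterate, while the ones below are computed once. The barrier of Section 3.3 and its self-concordance are due to Faybusovich and Zhou [6]. The contribution there is the choice of the weight and the two-sided Hessian estimate of Lemma 1.

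Section 2 treats linear programs and Section 3 treats semidefinite programs.

### 1.1 Notation

Vector norms are Euclidean, $e$ is the all-ones vector, and condition numbers refer to the 2-norm. For symmetric matrices we write $X\bullet S=\operatorname{tr}(XS)$ and $X\circ S=(XS+SX)/2$. Throughout, $m\ge2$, $\sigma\in(0,1]$ and $\epsilon\in(0,1)$.

For $\lambda>0$ put $h(\lambda):=\lambda+\lambda^{-1}-2$. For $\gamma>0$ define $\tau(\gamma)$ and $\kappa(\gamma)>1$ by

$$\tau(\gamma):=\frac{\gamma(1-\epsilon)}{\sigma\epsilon},\qquad h\big(\sqrt{\kappa(\gamma)}\big)=\tau(\gamma).$$

Explicitly, $\kappa=\big(1+\tau/2+\sqrt{\tau+\tau^2/4}\big)^2$. The function $\kappa$ is increasing, and

$$\tau(\gamma)^2<\kappa(\gamma)<(2+\tau(\gamma))^2\le\frac{\gamma^2}{\sigma^2\epsilon^2}\qquad\text{for }\gamma\ge2.\tag{2}$$

Let $h_+(\lambda):=h(\max\{\lambda,1\})$ and $h_-(\lambda):=h(\min\{\lambda,1\})=h_+(1/\lambda)$, so that $h=h_++h_-$. Both functions are convex in $\lambda$ and also convex in $\ln\lambda$. The latter property gives

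$$h_+(\lambda)+h_-(\lambda')\ge2h\big(\sqrt{\lambda/\lambda'}\big)\qquad\text{for }\lambda\ge\lambda'>0.\tag{3}$$

## 2 Linear programming

Let $A\in\mathbb R^{m\times n}$ have rank $m$ and columns $a_1,\dots,a_n$, and consider

$$(LP)\qquad\min\ c^Tx\ \mid\ Ax=b,\quad x\ge0.$$

At a point $(x,y,s)$ with $x,s>0$, the primal-dual Newton step with target $\mu_+$ solves

$$A\Delta x=b-Ax,\qquad A^T\Delta y+\Delta s=c-A^Ty-s,\qquad s_i\Delta x_i+x_i\Delta s_i=\mu_+-x_is_i.\tag{4}$$

Eliminating $\Delta x$ and $\Delta s$ leaves a system with the matrix

$$M:=AD^2A^T,\qquad D^2:=\operatorname{Diag}(d),\qquad d_i:=x_i/s_i.$$

### 2.1 Preprocessing of dense LPs

The first step is that of [8]. The rows of $A$ are orthonormalized, $c$ is projected onto the null space of $A$, and $b$ and $c$ (assumed nonzero) are normalized. Afterwards $\sum_i\|a_i\|^2=m$, and the *coherence*

$$\theta:=\max_i\|a_i\|^2$$

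lies in $[m/n,1]$.

The second step lowers the coherence by splitting long columns. This device is familiar from the theory of subspace embeddings, see e.g. [3]. Fix an integer $p\ge1$ and set

$$k_i:=\big\lfloor pn\|a_i\|^2/m\big\rfloor+1,\qquad N:=\sum_ik_i\le(p+1)n.\tag{5}$$

Let $E\in\mathbb R^{N\times n}$ have columns with disjoint supports, the $i$-th column containing $k_i$ entries equal to $k_i^{-1/2}$. Then $E^TE=I$. The split problem $(LP')$ has the data

$$A':=AE^T,\qquad b,\qquad c':=Ec.$$

It is equivalent to $(LP)$, because the maps $x\mapsto Ex$ and $x'\mapsto E^Tx'$ preserve feasibility and objective values. Its data are again normalized as above. Since $(LP')$ is an ordinary linear program, the known convergence theorems apply to it with $N$ in place of $n$.

There is no need to form $(LP')$. Substitution shows that its Newton step at $(Ex,y,Es)$ is $(E\Delta x,\Delta y,E\Delta s)$, where $(\Delta x,\Delta y,\Delta s)$ solves (4) with $\mu_+$ replaced by $k_i\mu_+$. Its normal matrix at this point is exactly $AD^2A^T$. The all-ones starting point of $(LP')$ corresponds to $x_i=s_i=\sqrt{k_i}$. Thus splitting amounts to following the central path with weights $k_i$.

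### 2.2 The geometric stopping test

The test of [8] accepts $(x,y,s)$ if

$$\|Ax-b\|\le\epsilon,\qquad\|A^Ty+s-c\|\le\epsilon,\qquad x^Ts\le\epsilon\|x\|\|s\|.$$

Since $E$ is an isometry, $(Ex,y,Es)$ passes the test for $(LP')$ exactly when $(x,y,s)$ passes it for $(LP)$. Splitting therefore does not change the accuracy that is required.

As in [8], the bounds concern iterates at which the last inequality does not yet hold strictly. Call $x,s>0$ *admissible* if

$$x_is_i\ge\sigma\mu\quad(1\le i\le n),\qquad x^Ts\ge\epsilon\|x\|\|s\|,\qquad\text{where }\mu:=x^Ts/n.$$

Feasibility is not assumed. The pair $(Ex,Es)$ is admissible for $(LP')$ if and only if

$$x_is_i\ge\sigma k_i\,\frac{x^Ts}{N}\quad(1\le i\le n),\qquad x^Ts\ge\epsilon\|x\|\|s\|.\tag{6}$$

### 2.3 Bounds in the dense case

The first result uses no splitting. It restricts the whole spectrum of $M$, and it has a converse.

**Theorem 1:** (a) Let $A$ have orthonormal rows and coherence $\theta$, let $x,s$ be admissible, and put $P:=AD^{-2}A^T$. Then $P\succeq M^{-1}$,

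$$\sqrt{\operatorname{tr}M\,\operatorname{tr}M^{-1}}\le\sqrt{\operatorname{tr}M\,\operatorname{tr}P}\le m+\tau(n\theta),\qquad\text{and}\qquad\operatorname{cond}(M)\le\kappa(n\theta).$$

(b) Let $k\ge1$ be an integer with $km<n$. Every positive definite $m\times m$ matrix $M$ with $\sqrt{\operatorname{tr}M\operatorname{tr}M^{-1}}\le m+\tau(n/k)$ arises from an admissible pair and a matrix $A$ with orthonormal rows and $\theta=1/k$. In particular, $\operatorname{cond}(M)=\kappa(n\theta)$ occurs.

**Proof:** (a) Multiplying $x$ by a positive number affects neither the hypotheses nor the claims, so assume $\|x\|=\|s\|$. From $(x_i-s_i)^2=x_is_i\,h(d_i)$ we get

$$\sigma\mu\sum_ih(d_i)\le\|x-s\|^2=2\big(\|x\|\|s\|-x^Ts\big)\le2n\mu\,\frac{1-\epsilon}{\epsilon}.$$

Consequently,

$$\operatorname{tr}M+\operatorname{tr}P-2m=\sum_i\|a_i\|^2h(d_i)\le2\tau(n\theta).\tag{7}$$

The Gram matrix of the rows of $AD$ and $AD^{-1}$ is $\begin{pmatrix}M&I\\ I&P\end{pmatrix}\succeq0$, which shows $P\succeq M^{-1}$. The trace bounds now follow from (7) and the arithmetic-geometric mean inequality. For the eigenvalues $\lambda_j$ of $M$, (7) also gives

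$$h_+(\lambda_{\max})+h_-(\lambda_{\min})\le\sum_jh(\lambda_j)\le2\tau(n\theta).$$

By (3), $\operatorname{cond}(M)\le\kappa(n\theta)$.

(b) Let $M=\sum_j\lambda_jq_jq_j^T$ with orthonormal $q_j$. Let $A$ consist of $k$ copies of each column $q_j/\sqrt k$, followed by $n-km$ zero columns. A positive pair $x,s$ is determined by the products $x_is_i$ and the ratios $d_i$. On the copies of $q_j/\sqrt k$ choose $x_is_i=\sigma$ and $d_i=\lambda_j$. On the zero columns choose

$$x_is_i=\frac{n-\sigma km}{n-km}\ge1,\qquad d_i=d_0:=\sqrt{\operatorname{tr}M/\operatorname{tr}M^{-1}}.$$

Then $\mu=1$ and $AD^2A^T=M$. With $T:=\sqrt{\operatorname{tr}M\operatorname{tr}M^{-1}}$,

$$\|x\|^2/d_0=d_0\|s\|^2=n+\sigma k(T-m)\le n/\epsilon.$$

Hence $\|x\|\|s\|\le n/\epsilon$, and the pair is admissible. For the last claim take $M=\operatorname{Diag}(\kappa^{1/2},\kappa^{-1/2},1,\dots,1)$ with $\kappa=\kappa(n/k)$. □

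For $m<n$, the case $k=1$ describes precisely which matrices can occur under the hypotheses of [8]. The exact worst case is $\kappa(n)$, which is smaller than (1) by (2). Splitting removes $n$ from the bound.

**Theorem 2:** (a) Let $A$ have orthonormal rows and let $(LP')$ be defined by (5). At every admissible pair of $(LP')$, the normal matrix has condition number at most

$$\kappa\big((1+\tfrac1p)m\big)<\Big(1+\frac1p\Big)^2\frac{m^2}{\sigma^2\epsilon^2}.$$

In particular, this bounds $\operatorname{cond}(AD^2A^T)$ whenever (6) holds.

(b) Let $m<n$ and $A=(I\ \ 0)$. For any real weights $k_i>0$ with sum $N$, there are $x,s>0$ satisfying (6) with $\operatorname{cond}(AD^2A^T)=\kappa(m)$.

**Proof:** (a) The coherence of $A'$ is $\theta'=\max_i\|a_i\|^2/k_i\le m/(pn)$. Thus $N\theta'\le(1+1/p)m$. Apply Theorem 1 to $(LP')$ and use (2).

(b) After reordering the first $m$ variables, $k_1+k_2\le2N/m$. Choose $x_is_i=\sigma k_i$ for $i<n$, and choose $x_ns_n\ge k_n$ such that $x^Ts=N$. Let $d_1=1/d_2=\sqrt{\kappa(m)}$, and let $d_i=1$ otherwise. The condition number is $\kappa(m)$, and

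$$\|x\|\|s\|\le x^Ts+\tfrac12\|x-s\|^2=N+\tfrac\sigma2(k_1+k_2)\,\tau(m)\le N/\epsilon.\qquad\square$$

For $p=1$ there are at most $2n$ variables and the bound is below $4m^2/(\sigma\epsilon)^2$. As $p\to\infty$ the bound tends to $\kappa(m)$. By (b), this is the exact limit of what fixed weights can guarantee for all $A$.

The trace bound is also useful for iterative solvers. The matrix $P$ is an approximate inverse of $M$ of the type used by Elman [4], and applying it requires no factorization. The next proof uses the classical treatment of large outlying eigenvalues [2].

**Corollary 1:** Under the hypotheses of Theorem 1(a), let $\eta\in(0,1)$, $\ell:=\frac12\ln(2/\eta)$ and $\tau:=\tau(n\theta)$. In exact arithmetic, the conjugate gradient method for $M$, preconditioned by multiplication with $P$, reduces the error in the $M$-norm by the factor $\eta$ within $2\sqrt{\tau\ell}+\ell+1$ steps.

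**Proof:** Let $\rho_1\ge\dots\ge\rho_m\ge1$ be the eigenvalues of $PM$. Their square roots are the singular values of $P^{1/2}M^{1/2}$, so

$$\sum_i\sqrt{\rho_i}\le\sqrt{\operatorname{tr}P\operatorname{tr}M}\le m+\tau.$$

Hence $\sqrt{\rho_i}\le1+\tau/i$. Put $j:=\lfloor\sqrt{\tau\ell}\rfloor$. If $j\ge m$, finite termination proves the claim.

Otherwise let $u:=1+\tau/(j+1)$ and $r:=\lceil\ell u\rceil$. Multiply $\prod_{i\le j}(1-\rho/\rho_i)$ by the Chebyshev polynomial of degree $r$ for $[1,u^2]$, normalized to be 1 at $\rho=0$. On the spectrum of $PM$ the product has modulus at most $2\exp(-2r/u)\le\eta$. Its degree is $j+r\le2\sqrt{\tau\ell}+\ell+1$. □

For fixed $\eta$, (1) yields $O(n/(\sigma\epsilon))$ unpreconditioned steps. Corollary 1 yields $O(\sqrt{n/(\sigma\epsilon)})$ steps, and $O(\sqrt{m/(\sigma\epsilon)})$ after splitting. These estimates are of interest when they are below $m$.

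### 2.4 Bound for sparse systems

Let $AA^T=LL^T$. The weights (5) for $L^{-1}A$ depend only on the leverage scores $a_i^T(AA^T)^{-1}a_i$. They can be computed without storing $L^{-1}A$, and they do not affect the sparsity of $AD^2A^T$.

**Corollary 2:** Let $A$ have rank $m$, and let $k$ be given by (5) for $L^{-1}A$ with $p=1$. If $x,s>0$ satisfy (6), then

$$\operatorname{cond}(AD^2A^T)\le\operatorname{cond}(AA^T)\,\kappa(2m)<\operatorname{cond}(AA^T)\,\frac{4m^2}{\sigma^2\epsilon^2}.$$

**Proof:** Apply Theorem 2 to $L^{-1}A$ and use $\operatorname{cond}(L)^2=\operatorname{cond}(AA^T)$. □

## 3 Semidefinite programs

We turn to

$$(SDP)\qquad\min\ C\bullet X\ \mid\ \mathcal AX=b,\quad X\succeq0,$$

where $(\mathcal AX)_i=A^{(i)}\bullet X$ and $\mathcal A^*y=\sum_iy_iA^{(i)}$. In this section the symmetric $n\times n$ matrices $A^{(1)},\dots,A^{(m)}$ are orthonormal, so that $\|\mathcal A^*y\|_F=\|y\|$. For general linearly independent data, the theorems apply to the orthonormalized map, and a factor $\operatorname{cond}(\mathcal{AA}^*)$ appears as in Corollary 2.

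The coherence is now

$$\theta:=\max_{\|y\|=1}\|\mathcal A^*y\|_2^2\in[1/n,1].$$

For diagonal data this agrees with Section 2.1. The angle condition reads

$$X\bullet S\ge\epsilon\|X\|_F\|S\|_F.\tag{8}$$

### 3.1 The NT direction

For $X,S\succ0$ let $W\succ0$ solve $WSW=X$. The NT direction [11] leads to the matrix $\mathcal{AD}_W\mathcal A^*$, where $\mathcal D_WH=WHW$.

**Theorem 3:** Let $\mathcal A$ have orthonormal rows. Let $X,S\succ0$ satisfy (8) and $X^{1/2}SX^{1/2}\succeq\sigma\mu I$, where $\mu=X\bullet S/n$. Then

$$\operatorname{cond}(\mathcal{AD}_W\mathcal A^*)\le\kappa(n\theta)\le\kappa(n)<\frac{n^2}{\sigma^2\epsilon^2}.$$

For every positive integer $k<n/m$, the first bound is attained by an example with $\theta=1/k$.

**Proof:** Rescale $X$ such that $\|X\|_F=\|S\|_F$, and choose an orthonormal basis in which $W=\operatorname{Diag}(w)$. Put $V:=W^{-1/2}XW^{-1/2}=W^{1/2}SW^{1/2}$. As $V^2$ is similar to $XS$, we have $V\succeq\sqrt{\sigma\mu}\,I$, and so $V_{ii}^2\ge\sigma\mu$. Moreover, $X_{ij}=\sqrt{w_iw_j}\,V_{ij}$ and $S_{ij}=V_{ij}/\sqrt{w_iw_j}$. Therefore

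$$\sigma\mu\sum_ih(w_i^2)\le\sum_{i,j}V_{ij}^2\,h(w_iw_j)=\|X-S\|_F^2\le2n\mu\,\frac{1-\epsilon}\epsilon.\tag{9}$$

Let $\lambda$ be an eigenvalue of $\mathcal{AD}_W\mathcal A^*$ with unit eigenvector $y$, and let $H:=\mathcal A^*y$. Then $\lambda=\sum_{i,j}H_{ij}^2w_iw_j$ and $\sum_{i,j}H_{ij}^2=1$. Using first convexity of $h_\pm$ and then convexity in the logarithm,

$$h_\pm(\lambda)\le\sum_{i,j}H_{ij}^2\,h_\pm(w_iw_j)\le\sum_{i,j}H_{ij}^2\,\frac{h_\pm(w_i^2)+h_\pm(w_j^2)}2=\sum_i(H^2)_{ii}\,h_\pm(w_i^2).$$

Here $(H^2)_{ii}\le\theta$. Together with (9) this gives

$$h_+(\lambda_{\max})+h_-(\lambda_{\min})\le\theta\sum_ih(w_i^2)\le2\tau(n\theta),$$

and the bounds follow from (3) and (2). The examples of Theorem 1(b), written with diagonal matrices, give equality. □

### 3.2 Other primal-dual directions

For a nonsingular matrix $Q$, let $\mathcal H_Q(Z)$ be the symmetric part of $QZQ^{-1}$. The Monteiro–Zhang direction [14] linearizes $\mathcal H_Q(XS)=\mu_+I$. Its system matrix is $\mathcal{ADA}^*$, where $G=\mathcal DH$ is the symmetric solution of $\mathcal H_Q(GS)=\mathcal H_Q(XH)$. This system matrix need not be symmetric.

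**Theorem 4:** Let $\mathcal A$ have orthonormal rows. Let $X,S\succ0$ satisfy (8) and $\mathcal H_Q(XS)\succeq\sigma\mu I$, where $\mu=X\bullet S/n$. Then

$$\operatorname{cond}(\mathcal{ADA}^*)\le\frac{(n\theta)^2}{\sigma^2\epsilon^2}.$$

**Proof:** We first show that $G=\mathcal DH$ satisfies

$$G\bullet H\ge\sigma\mu\|S^{-1/2}HS^{-1/2}\|_F^2,\qquad G\bullet H\ge\sigma\mu\|X^{-1/2}GX^{-1/2}\|_F^2.\tag{10}$$

Replace $X,G$ by $QXQ^T,QGQ^T$ and $S,H$ by $Q^{-T}SQ^{-1},Q^{-T}HQ^{-1}$. This leaves (10) unchanged, so we may assume $S\circ G=X\circ H$ and $X\circ S\succeq\sigma\mu I$.

Write $H=S\circ Z$ with $Z$ symmetric. As in the usual existence proofs for these directions [13], consider the linear function

$$\psi(Y):=(Y\circ Z)\bullet(S\circ Z)=\tfrac12\operatorname{tr}(YZSZ)+\tfrac12Z^2\bullet(Y\circ S).$$

We have $G\bullet H=(S\circ G)\bullet Z=(X\circ H)\bullet Z=\psi(X)$. The matrix $Y:=X-\sigma\mu S^{-1}$ satisfies $Y\circ S\succeq0$, and testing this with the eigenvectors of $Y$ shows $Y\succeq0$. Thus $\psi(Y)\ge0$, that is, $\psi(X)\ge\sigma\mu\,\psi(S^{-1})$. In a basis with $S=\operatorname{Diag}(s)$ one finds $\psi(S^{-1})=\sum_{i,j}H_{ij}^2/(s_is_j)$. This proves the first inequality in (10). The second follows by exchanging $(S,H)$ and $(X,G)$.

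Return to the original coordinates and put $M:=\mathcal{ADA}^*$. For unit vectors $y,y'$ let $H:=\mathcal A^*y$, $H':=\mathcal A^*y'$ and $G:=\mathcal DH$. Note that $\operatorname{tr}(HSHS)\le\|HS\|_F^2\le\theta\|S\|_F^2$, and likewise $\operatorname{tr}(H'XH'X)\le\theta\|X\|_F^2$. Also, $G\bullet H=y^TMy\le\|My\|$. The Cauchy–Schwarz inequality and (10) now give

$$1=(H\bullet H)^2\le\theta\|S\|_F^2\,\frac{\|My\|}{\sigma\mu},\qquad(y'^TMy)^2=(H'\bullet G)^2\le\theta\|X\|_F^2\,\frac{\|My\|}{\sigma\mu}.$$

Maximizing over $y'$, we obtain

$$\frac{\sigma\mu}{\theta\|S\|_F^2}\le\|My\|\le\frac{\theta\|X\|_F^2}{\sigma\mu}.$$

The claim follows from (8). □

For the two HKM directions, $Q=S^{1/2}$ and $Q=X^{-1/2}$, the neighborhood is that of Theorem 3. For the AHO direction, $Q=I$, it is the smaller set given by $X\circ S\succeq\sigma\mu I$.

### 3.3 A bound that does not depend on $n$

Column splitting has no direct counterpart for a single matrix variable. Its role is taken by a weight matrix $\Omega$ satisfying

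$$(\mathcal A^*y)^2\preceq\Omega\qquad\text{for all }\|y\|=1.\tag{11}$$

One choice is $\Omega=\theta I$, with trace $n\theta$. Another is

$$\Omega=\sum_{i=1}^m\big(A^{(i)}\big)^2,\qquad\operatorname{tr}\Omega=m.\tag{12}$$

Indeed, $\|(\mathcal A^*y)u\|^2\le\|y\|^2\sum_i\|A^{(i)}u\|^2$ for every vector $u$.

For the dual slack $S\succ0$ we use the function

$$F(S):=-\Omega\bullet\ln S,$$

which equals $-\ln\det S$ for $\Omega=I$. Newton's method for the dual barrier problem has the system matrix $\mathcal AF''(S)\mathcal A^*$.

Write $R=R(t):=(S+tI)^{-1}$. All integrals below are over $t\in(0,\infty)$. Differentiating $\ln S=\int\big((1+t)^{-1}I-R\big)dt$ gives

$$-F'(S)=\int R\Omega R\,dt\succeq0,\qquad F''(S)[H,H]=2\int\Omega\bullet RHRHR\,dt.\tag{13}$$

In the following lemma, $S$, $H$ and $\Omega$ need not commute.

**Lemma 1:** Let $S\succ0$, and let $H$ be symmetric with $\|H\|_F=1$ and $H^2\preceq\Omega$. Then

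$$\frac1{\|S\|_F^2}\le F''(S)[H,H]\le\|F'(S)\|_F^2.$$

**Proof:** Put $q:=F''(S)[H,H]$. Since $RHRHR\succeq0$ and $\Omega\succeq H^2$,

$$q\ge2\int H^2\bullet RHRHR\,dt=2\int\|R^{1/2}HRH\|_F^2\,dt.\tag{14}$$

*Lower bound.* As $F''$ is homogeneous of degree $-2$, assume $\|S\|_F=1$. Let

$$B:=(H^2)^{1/2},\qquad U:=(B+tI)^{-1},\qquad Y:=B^2U^2.$$

These three matrices commute with each other and with $H$. Expanding $\|R^{1/2}HRH-R^{-1/2}Y\|_F^2\ge0$ gives

$$\|R^{1/2}HRH\|_F^2\ge2R\bullet B^4U^2-B^4U^4\bullet(S+tI).$$

Expanding $(R-U)(S+tI)(R-U)\succeq0$ gives $R\succeq2U-U(S+tI)U$. Since $B^4U^2\succeq0$, it follows that

$$\|R^{1/2}HRH\|_F^2\ge4\operatorname{tr}(B^4U^3)-3B^4U^4\bullet(S+tI)=\operatorname{tr}(B^4U^3)-3B^4U^4\bullet(S-B).$$

Now $\int B^4U^3dt=B^2/2$ and $\int B^4U^4dt=B/3$, also when $B$ is singular. By (14) and $\|B\|_F=1$,

$$q\ge\operatorname{tr}B^2-2B\bullet(S-B)=3-2B\bullet S\ge1.$$

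*Upper bound.* Choose an orthonormal basis with $S=\operatorname{Diag}(s)$, and put

$$r_i:=\frac1{s_i+t},\qquad\ell_{ij}:=\int r_ir_j\,dt,\qquad\alpha_{ij}:=\int r_i^2r_j\,dt.$$

By (13), $-F'(S)$ has the entries $\Omega_{ij}\ell_{ij}$. Integrating the identities

$$(r_ir_j)'=-r_ir_j(r_i+r_j),\qquad(tr_ir_j)'=r_ir_j(s_ir_i+s_jr_j-1)$$

yields $\alpha_{ij}+\alpha_{ji}=1/(s_is_j)$ and $s_i\alpha_{ij}+s_j\alpha_{ji}=\ell_{ij}$. Hence

$$\ell_{ij}^2\ge4s_is_j\alpha_{ij}\alpha_{ji}=\frac{4\alpha_{ij}\alpha_{ji}}{\alpha_{ij}+\alpha_{ji}}.\tag{15}$$

Define a matrix $K$ by $K_{ij}:=2\Omega_{ij}\alpha_{ji}/(\alpha_{ij}+\alpha_{ji})$. Then $K+K^T=2\Omega$. Since $RHRHR$ is symmetric, $\Omega$ may be replaced by $K$ in the formula for $q$. The Cauchy–Schwarz inequality and (14) give

$$q=2\int\operatorname{tr}\big((RKR^{1/2})(R^{1/2}HRH)\big)\,dt\le\Big(2\int\|RKR^{1/2}\|_F^2\,dt\Big)^{1/2}q^{1/2}.$$

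Pairing the terms $(i,j)$ and $(j,i)$ and using (15), we conclude that

$$q\le2\sum_{i,j}K_{ij}^2\alpha_{ij}=\sum_{i,j}\Omega_{ij}^2\,\frac{4\alpha_{ij}\alpha_{ji}}{\alpha_{ij}+\alpha_{ji}}\le\sum_{i,j}\Omega_{ij}^2\ell_{ij}^2=\|F'(S)\|_F^2.\qquad\square$$

The centrality condition for $F$ is $X=-\mu F'(S)$, and $-F'(S)\bullet S=\operatorname{tr}\Omega$. The associated wide neighborhood is

$$X\succeq-\sigma\mu F'(S),\qquad\mu:=\frac{X\bullet S}{\operatorname{tr}\Omega}.\tag{16}$$

For $\Omega=I$ this is the neighborhood of [8]. For diagonal matrices it is the weighted neighborhood in (6).

**Theorem 5:** Let $\mathcal A$ have orthonormal rows, let $\Omega$ satisfy (11), and let $X,S\succ0$ satisfy (8) and (16). Then

$$\operatorname{cond}\big(\mathcal AF''(S)\mathcal A^*\big)\le\frac{(\operatorname{tr}\Omega)^2}{\sigma^2\epsilon^2}.$$

This bound cannot be improved by a constant factor. For the weight (12) it equals $m^2/(\sigma\epsilon)^2$.

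**Proof:** By Lemma 1, all eigenvalues of the matrix lie between $\|S\|_F^{-2}$ and $\|F'(S)\|_F^2$. From $0\preceq-\sigma\mu F'(S)\preceq X$ and (8),

$$\|F'(S)\|_F\|S\|_F\le\frac{\|X\|_F\|S\|_F}{\sigma\mu}\le\frac{\operatorname{tr}\Omega}{\sigma\epsilon}.$$

For sharpness, write the example of Theorem 2(b) with diagonal matrices. Take $\Omega=\operatorname{Diag}(k)$, where $k_i=1$ for $i\le m$ and $k_i=\eta>0$ otherwise. Then (8), (11) and (16) hold. The system matrix is diagonal with entries $k_i/s_i^2=d_i/\sigma$ for $i\le m$, so its condition number is $\kappa(m)$. By (2), the ratio of $\kappa(m)$ to the bound tends to 1 as $\eta,\epsilon\to0$. □

It remains to show that a method can stay in such a neighborhood without a worse order of iteration count. Let $\Omega_0$ satisfy (11), and put

$$\gamma:=\operatorname{tr}\Omega_0,\qquad\Omega:=\Omega_0+\frac\gamma nI,\qquad f:=\frac{9n}{4\gamma}F,\qquad\nu:=\frac{9n}2.$$

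The two choices above allow $\gamma=\min\{m,n\theta\}$.

For $\beta>0$ and $S=C-\mathcal A^*y\succ0$, let $\Delta y$ be the Newton step for $\varphi_\beta(y):=f(C-\mathcal A^*y)-\beta b^Ty$. It solves

$$\mathcal Af''(S)\mathcal A^*\Delta y=\beta b+\mathcal Af'(S).\tag{17}$$

Let $\delta(y,\beta):=f''(S)[\mathcal A^*\Delta y,\mathcal A^*\Delta y]^{1/2}$ be the Newton decrement. One iteration of the standard short-step method consists of three steps.

1. Solve (17) and set $X:=\big(-f'(S)+f''(S)\mathcal A^*\Delta y\big)/\beta$.
2. Stop if $X\bullet S\le\epsilon\|X\|_F\|S\|_F$.
3. Replace $y$ by $y+\Delta y$ and $\beta$ by $(1+\alpha)\beta$, where $\alpha:=1/(10\sqrt\nu)$.

Given an eigenvalue decomposition of $S$, the integrals in (13) are divided differences of the logarithm, see [6]. The matrix in (17) can therefore be assembled in the usual $O(mn^3+m^2n^2)$ operations.

**Corollary 3:** Let $\mathcal A$ have orthonormal rows, and let $\mathcal AC=0$ and $\|b\|=\|C\|_F=1$. Assume that $C-\mathcal A^*y_0\succ0$ and $\delta(y_0,\beta_0)\le1/8$. Then the method stops after

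$$O\Big(\sqrt n\,\ln\Big(2+\frac n{\beta_0\epsilon}\Big)\Big)$$

iterations at a strictly feasible point $(X,y,S)$ that passes the geometric stopping test. Unless it stops in the first iteration, every system (17) that it solves has condition number at most $12\gamma^2/\epsilon^2$. With $\Omega_0$ from (12), this is $12m^2/\epsilon^2$.

**Proof:** We first check the normalization of the barrier, whose self-concordance is known from [6]. For symmetric $H$ let $J:=R^{1/2}HR^{1/2}$ and $\zeta:=\|S^{-1/2}HS^{-1/2}\|_F$. Then $\|J\|_2\le\zeta$, and

$$F''(S)[H,H]=2\int R^{1/2}\Omega R^{1/2}\bullet J^2\,dt,\qquad F'''(S)[H,H,H]=-6\int R^{1/2}\Omega R^{1/2}\bullet J^3\,dt.$$

Thus $|F'''|\le3\zeta F''$ in the direction $H$. Also $F''\ge(\gamma/n)\zeta^2$, because $\Omega\succeq(\gamma/n)I$. Together these give $|f'''|\le2(f'')^{3/2}$. Furthermore, $f$ tends to infinity at the boundary of the cone, and $f(\lambda S)=f(S)-\nu\ln\lambda$. So $f$ is a logarithmically homogeneous self-concordant barrier with parameter $\nu$.

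We use the following standard properties of such barriers [10, Chapter 2].

- A Newton step with decrement $\delta<1$ stays in the domain, and the new decrement is at most $\delta^2/(1-\delta)^2$.
- The new Hessian lies between $(1-\delta)^2$ and $(1-\delta)^{-2}$ times the old one.
- The gradient $f'(S)$ has dual local norm $\sqrt\nu$.
- If $f''(S)[H,H]\le1$, then $-f'(S)\pm f''(S)H\succeq0$. This is the Dikin ellipsoid of the conjugate barrier.

Since $\nabla\varphi_{(1+\alpha)\beta}=(1+\alpha)\nabla\varphi_\beta+\alpha\mathcal Af'(S)$, a decrement $\delta\le1/8$ is followed by a decrement of at most $(1+\alpha)/49+1/10<1/8$. Hence, in every iteration, $\mathcal AX=b$ by (17), and

$$-\tfrac78f'(S)\preceq\beta X\preceq-\tfrac98f'(S).$$

It follows that $X\succ0$, that $X\bullet S\le9\nu/(8\beta)$, and that (16) holds with $\sigma=7/9$. The normalization of the data implies $\|X\|_F\ge1$ and $\|S\|_F\ge1$. The method therefore stops at the latest when $\beta\ge9\nu/(8\epsilon)$, which proves the iteration bound.

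In any iteration in which the method does not stop, (8) holds. Theorem 5 then bounds the condition number by $(9/7)^2(2\gamma)^2/\epsilon^2$. The condition number in the final iteration exceeds that of its predecessor by at most the factor $(8/7)^4$. Finally, $4\,(9/7)^2(8/7)^4<12$. □

Corollary 3 makes no claim about the systems needed to find the starting point. Theorems 1–5 require neither feasibility nor a particular starting point.

## References

[1] B. Augustino, A. Harkness, M. Mohammadisiahroudi, G. Nannicini, T. Terlaky and L. Zuluaga, Quantum interior point methods for second-order cone optimization problems, arXiv:2612.29163 (2026).

[2] O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, *Numerische Mathematik* 48 (1986) pp. 499–523.

[3] J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes, *Acta Mathematica* 162 (1989) pp. 73–141.

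[4] H.C. Elman, Preconditioning for the steady-state Navier–Stokes equations with low viscosity, *SIAM Journal on Scientific Computing* 20 (1999) pp. 1299–1316.

[5] A. Chowdhury, G. Dexter, P. London, H. Avron and P. Drineas, Faster randomized interior point methods for tall/wide linear programs, arXiv:2209.08722 (2022).

[6] L. Faybusovich and C. Zhou, Self-concordance and matrix monotonicity with applications to quantum entanglement problems, Optimization Online (2019). See also Section 3 of arXiv:1906.00037 by the same authors.

[7] J. Gondzio, S. Pougkakiotis and J.W. Pearson, General-purpose preconditioning for regularized interior point methods, arXiv:2107.06822 (2021).

[8] F. Jarre, A priori bounds on the condition numbers in interior-point methods, Technical Report, Universität Düsseldorf, Optimization Online (2015).

[9] Y.T. Lee and A. Sidford, Path finding methods for linear programming, *Proceedings of FOCS* (2014) pp. 424–433.

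[10] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia (1994).

[11] Y.E. Nesterov and M.J. Todd, Primal-dual interior-point methods for self-scaled cones, *SIAM Journal on Optimization* 8 (1998) pp. 324–364.

[12] Z. Song and R. Zhang, A matrix Lee–Sidford barrier and faster semidefinite programming, arXiv:2611.30757 (2026).

[13] M.J. Todd, K.C. Toh and R.H. Tütüncü, On the Nesterov–Todd direction in semidefinite programming, *SIAM Journal on Optimization* 8 (1998) pp. 769–796.

[14] Y. Zhang, On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming, *SIAM Journal on Optimization* 8 (1998) pp. 365–386.
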